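# Corners just below $H^1$-Regularization in Eigenvalue Optimization for the Transmission Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is about the regularity of solutions to the shape optimization problem

$$\min\ j(q)=\lambda_1(q)-\lambda_2(q)+\frac\alpha2\,[q-q_0]_s^2+\frac\beta2\,\|q-q_0\|_2^2. \tag{1}$$

Here $1+q$ is the radial function of a star-shaped inclusion of conductivity $d$ in a square of conductivity 1, and $\lambda_i(q)$ are the eigenvalues of the transmission problem. The function $q_0$ is a reference shape, and $[\cdot]_s$ is the $H^s$-seminorm. The details are given in Section 2.

Up to an equivalent norm, the case $s=2$, $q_0=0$ is the problem of Kiniger and Ring [8], see also [7]. They prove existence in a small ball of $H^2$. Assuming that the eigenvalues are simple and the constraint is inactive, they also show that the optimal control lies in $H^4$. We ask how far the order $s$ can be lowered before this gain of regularity is lost.

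Optimal interfaces between two conductors have mostly been studied with a perimeter penalty, cf. [1, 5, 11, 14]. In three dimensions, surface tension can balance the singular field at a conical tip. These Taylor cones are exhibited as critical points in [12], and their possible angles are studied in [5]. In the plane, corners of optimal shapes are known to arise from convexity constraints [10], and the crack tip minimizes the Mumford–Shah functional [4]. We know of no earlier result in the literature in which a quadratic Sobolev penalty with analytic data produces a corner in an optimal interface.

The paper contains two results.

First, for every $s<1$ sufficiently close to 1 and every sufficiently small $d>0$, we construct weights $\alpha,\beta$ and a trigonometric polynomial $q_0$ such that **the unique global solution of (1) has a corner** (Theorem 2.1). At this solution both eigenvalues are simple and no constraint is active.

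Second, this cannot happen for $s\ge1$. For every $d$ and every $q_0\in H^2\cap H^s$, a local solution $\bar q$ with inactive constraints satisfies $\bar q-q_0\in H^{2s}$ (Theorem 2.2). So the gain of regularity found in [8] extends down to $s=1$, and to no larger interval of orders.

The threshold comes from a balance like the one in a Taylor cone. If the eigenfunctions behave like $R^\gamma$ at a corner, then the shape derivative has a density of order $|x|^{2\gamma-2}$, while the penalty contributes a term of order $|x|^{1-2s}$. This forces $\gamma=3/2-s$, and a corner between two phases always has $\gamma>1/2$, cf. [2, 3]. Most of the work lies in showing that such a corner is a global minimizer, because its competitors need not be Lipschitz and may round it off.

Section 2 states the theorems and proves the positive one. Section 3 constructs a stationary corner with analytic data. Section 4 proves second order stability estimates for the eigenvalues at this corner and deduces minimality.

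We use the following notation. Points of $\mathbb T=\mathbb R/2\pi\mathbb Z$ are represented by $x\in(-\pi,\pi]$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb T)$. The operator $|D|^{2s}$ has the symbol $|n|^{2s}$, and $[h]_s^2=\int h\,|D|^{2s}h$. The letter $C$ denotes absolute constants, and $C_M$ depends only on a parameter $M$. Constants $C_*$ may depend on $s$, $d$ and other fixed objects.

## 2 The problem

### 2.1 Problem formulation

Let $\Omega=(-2,2)^2$, $s>1/2$, $d,\alpha,\beta>0$ and $q_0\in H^s(\mathbb T)$. We minimize (1) over

$$Q^{\rm ad}=\{q\in H^s(\mathbb T):\ |q|\le 3/4\}.$$

The inclusion is $\Omega_q=\{re^{ix}:0\le r<1+q(x)\}$. Dividing both conductivities, $\alpha$ and $\beta$ by $d$ does not change the minimizers. We therefore put

$$\mu=1\ \text{ in }\Omega_q,\qquad \mu=K:=1/d\ \text{ in }\Omega\setminus\Omega_q,$$

and let $\lambda_1(q)\le\lambda_2(q)\le\dots$ be the Dirichlet eigenvalues of $-\operatorname{div}(\mu\nabla\,\cdot\,)$ in $\Omega$.

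**Theorem 2.1.** *There is $s_0<1$ with the following property. For every $s\in(s_0,1)$ there is $d_0>0$ such that, for every $d\in(0,d_0)$, there are $\alpha,\beta>0$ and a trigonometric polynomial $q_0\in Q^{\rm ad}$ for which (1) has exactly one solution $\bar q$, and:*

- *$\|\bar q\|_\infty<3/4$, and $\lambda_1(\bar q)$, $\lambda_2(\bar q)$ are simple;*
- *$\bar q$ is Lipschitz and of class $C^3$ on $\mathbb T\setminus\{0\}$;*
- *$\bar q'(0\pm)=\pm c$ with $c\ge \frac1{7(1-s)}$, so that $\bar q\notin C^1$ and $\bar q\notin H^{3/2}$;*
- *the gradients of the first two eigenfunctions are unbounded at the corner.*

**Theorem 2.2.** *Let $s\ge1$, $d,\alpha,\beta>0$ and $q_0\in H^2(\mathbb T)\cap H^s(\mathbb T)$. Every local solution $\bar q$ of (1) with $\|\bar q\|_\infty<3/4$ satisfies $\bar q-q_0\in H^{2s}(\mathbb T)$. In particular $\bar q\in C^{1,1/2}(\mathbb T)$.*

*Remark 2.3.* We do not compute $s_0$, and we make no claim about regularity for $s\le s_0$. The data in Theorem 2.1 depend on $s$ and $d$. We do not decide whether corners occur for $q_0=0$.

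### 2.2 Transformation of the problem

We write points of $\Omega$ as $e^{y+ix}$. Unless stated otherwise, gradients, balls and integrals refer to the conformal coordinates $(x,y)$. The interface is the graph of the *profile* $\eta=\log(1+q)$, and the normalized eigenfunctions satisfy

$$-\operatorname{div}(\mu\nabla u)=\lambda\rho u,\qquad \int\rho u^2=1,\qquad \rho=e^{2y}.$$

We also write $\lambda_i[\eta]$ for $\lambda_i(q)$. By the min-max principle, $\lambda_i[\eta]$ is monotone in $\eta$.

Fix a cut-off function $\chi(y)$ with compact support in $y<\log 2$ which equals 1 near $[\log\frac14,\log\frac74]$. Let $\Phi=\mathrm{Id}+V$ be a bi-Lipschitz map of $\Omega$ onto itself, with $V$ supported in the band $\operatorname{supp}\chi$. As in [8], the eigenvalues $\tilde\lambda_n$ for the inclusion $\Phi(\Omega_q)$ are those of the forms $\int\mu A\nabla v\cdot\nabla v$ and $\int J\rho v^2$, where

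$$A=\det(D\Phi)\,D\Phi^{-1}D\Phi^{-T},\qquad J=e^{2V_2}\det(D\Phi).$$

The next lemma is an estimate of Kato–Temple type. Its constant depends neither on the contrast nor on $\Phi$.

**Lemma 2.4.** *Let $(\lambda,u)$ be a normalized eigenpair for $q$. Suppose that $\tilde\lambda_1\ge1$, that $\lambda,\tilde\lambda_i\le30$, and that $|\tilde\lambda_n-\lambda|\ge1$ for $n\ne i$. If*

$$\mathcal D=\int\mu|A^{-1/2}(A-I)\nabla u|^2+J^{-1}(J-1)^2\rho u^2$$

*is smaller than an absolute constant, then*

$$\Big|\tilde\lambda_i-\lambda-\int\big(\mu(A-I)\nabla u\cdot\nabla u-\lambda(J-1)\rho u^2\big)\Big|\le C\mathcal D .$$

*Proof.* Let $L(v)=\int\mu(A-I)\nabla u\cdot\nabla v-\lambda(J-1)\rho uv$. Its norm with respect to the transformed energy is at most $C\mathcal D^{1/2}$. Expand $u=\sum c_n\tilde u_n$ in the normalized transformed eigenfunctions. Then $L(\tilde u_n)=(\tilde\lambda_n-\lambda)c_n$, so $\sum(\tilde\lambda_n-\lambda)^2c_n^2/\tilde\lambda_n\le C\mathcal D$. In particular,

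$$\sum_{n\ne i}(1+|\tilde\lambda_n-\lambda|)c_n^2\le C\mathcal D .$$

Also $|\sum c_n^2-1|=|\int(J-1)\rho u^2|\le(\mathcal D\sum c_n^2)^{1/2}$. Hence $|c_i^2-1|+|\tilde\lambda_i-\lambda|\le C\mathcal D^{1/2}$. Now use $L(u)=\sum(\tilde\lambda_n-\lambda)c_n^2$. ∎

### 2.3 Existence of a solution

**Lemma 2.5.** *For $p,q\in Q^{\rm ad}$ we have $|\log\lambda_i(p)-\log\lambda_i(q)|\le C\|p-q\|_\infty$. Problem (1) has a solution for every $s>1/2$.*

*Proof.* We use the classical device of squeezing a star-shaped set between dilates. By subdividing the segment from $q$ to $p$, we may assume that $t=4\|p-q\|_\infty$ is small. If $\eta$ is the profile of $q$, then $\lambda_i(p)$ lies between the two numbers $\lambda_i[\eta\pm t]$. The maps $(x,y\pm t\chi(y))$ have $A=I+O(t)$ and $J=1+O(t)$, which gives the estimate. Existence follows from the compact embedding $H^s(\mathbb T)\subset C(\mathbb T)$. ∎

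### 2.4 Higher regularity for $s\geq 1$

Let $\mu=K$ on the arc $|\vartheta|<\omega$ of the unit circle and $\mu=1$ elsewhere. For $\gamma>0$, the equation $-(\mu\Theta')'=\gamma^2\mu\Theta$ has a nonzero even periodic solution if and only if

$$\sin(\gamma(\pi-\omega))\cos(\gamma\omega)+K\cos(\gamma(\pi-\omega))\sin(\gamma\omega)=0. \tag{2}$$

For odd solutions, $K$ is replaced by $1/K$. In both cases

$$|\sin\pi\gamma|=\frac{|K-1|}{K+1}\,|\sin(\gamma(\pi-2\omega))| .$$

This excludes $\gamma\le1/2$, and then it implies $\gamma\ge1-\frac1\pi\arcsin\frac{|K-1|}{K+1}$. Fix $\gamma_d\in(1/2,1)$ below this bound. The following argument is that of Piccinini and Spagnolo [15].

**Lemma 2.6.** *Suppose that the concentric circles $\partial B_R$, $0<R\le R_0$, each consist of one arc in each phase. Then an eigenfunction $u$ satisfies $\int_{B_R}|\nabla u|^2\le C_*(R/R_0)^{2\gamma_d}$ for $R\le R_0$.*

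*Proof.* Let $E(R)=\int_{B_R}\mu|\nabla u|^2$, and let $\bar u$ be the $\mu$-weighted mean of $u$ on $\partial B_R$. Since $u$ is bounded, testing with $u-\bar u$ gives

$$E(R)\le\int_{\partial B_R}\mu(u-\bar u)\partial_Ru+C_*R^2\le\frac R{2\gamma_d}E'(R)+C_*R^2 .$$

Integrating this inequality proves the lemma. ∎

*Proof of Theorem 2.2.* Let $G=\lambda_1-\lambda_2$ and $\sigma=(\alpha|D|^{2s}+\beta)(\bar q-q_0)$. For smooth $h$, minimality gives

$$|\langle\sigma,h\rangle|\le\limsup_{t\to0}|G(\bar q+th)-G(\bar q)|/|t|. \tag{3}$$

By Lemma 2.5, $\sigma$ is a finite measure. If $s>1$, the Fourier coefficients of $\bar q-q_0$ are $O(|n|^{-2s})$, so $\bar q'$ is Hölder continuous. If $s=1$, then $\bar q'\in BV$. In both cases the interface is Lipschitz.

We now localize (3). Let $|h|\le1$, with support in a short interval $I_r$ of radius $r$. Choose $V=(0,V_2)$ with $V_2\ge0$, $|\nabla V_2|\le C/r$, and $V_2=1$ on the interface over $I_r$. We can take $V$ supported in a ball $B_{C_*r}$ centered on the interface above the midpoint of $I_r$. The interface of $\bar q+th$ lies between the images of the optimal interface under $\mathrm{Id}\pm4|t|V$.

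By analytic perturbation theory [6, Chapter VII], the one-sided derivatives of $\lambda_i$ along these maps are obtained by differentiating the two forms at a normalized eigenfunction. This also holds for multiple eigenvalues. Consequently

$$|\sigma|(I_r)\le\frac{C_*}r\sum_u\int_{B_{C_*r}}(|\nabla u|^2+u^2), \tag{4}$$

where $u$ runs through orthonormal bases of the eigenspaces of $\lambda_1$ and $\lambda_2$.

Let $s=1$. Since $\bar q'$ has one-sided limits, small circles about a given point of the interface meet it exactly twice. Lemma 2.6 and (4) show that $\sigma$ has no atoms, so $\bar q\in C^1$. The radius $R_0$ in Lemma 2.6 can then be chosen uniformly. Thus $|\sigma|(I_r)\le C_*r^{2\gamma_d-1}$, and $\bar q'$ is again Hölder continuous.

Solutions with a bounded right hand side have locally bounded gradients if the coefficient is constant on each side of an interface with Hölder continuous normal [13, Corollary 1.3]. So (4) gives $|\sigma|(I_r)\le C_*r$ for all $s\ge1$. Hence $\sigma\in L^\infty$ and $\bar q-q_0\in H^{2s}$. ∎

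## 3 Construction of a stationary corner

From now on $s\in[9/10,1)$ is close to 1, and $\gamma=3/2-s$.

### 3.1 The wedge

Let $\omega_\infty=\pi-\pi/(2\gamma)$. For $\omega$ slightly larger than $\omega_\infty$ we set

$$K=-\frac{\tan(\gamma(\pi-\omega))}{\tan(\gamma\omega)},\qquad c=\cot\omega .$$

Then (2) holds, and $K\to\infty$ as $\omega\downarrow\omega_\infty$. Every large $K$ arises in this way. We always take $K$ large depending on $s$. Since $(1-s)\cot\omega_\infty\to1/(2\pi)$ as $s\to1$, we may assume that

$$\tfrac17\le c(1-s)\le\tfrac16,\qquad c^{2-2s}\le2. \tag{5}$$

Let $\mu=K$ in the wedge $y>c|x|$ and $\mu=1$ elsewhere. We use polar coordinates $(R,\vartheta)$ about the tip $(x,y)=0$, with $\vartheta=0$ on the positive $y$-axis. The equation $\operatorname{div}(\mu\nabla S)=0$ has the solution $S=R^\gamma\Theta(\vartheta)$, where

$$\Theta=\cos(\gamma(\pi-|\vartheta|))\ \text{ for }|\vartheta|\ge\omega,\qquad \Theta=-\frac{\sin(\gamma(\pi-\omega))}{K\sin(\gamma\omega)}\cos(\gamma\vartheta)\ \text{ for }|\vartheta|\le\omega .$$

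For large $K$ we have $\mu|\nabla S|^2\le R^{1-2s}$.

The number $\gamma$ is the only root of (2) in $(0,3/2]$. Indeed, on this interval $t\mapsto\tan(t(\pi-\omega))+K\tan(t\omega)$ has one pole, is positive before it, and increases after it.

Throughout Section 3, functions are even in $x$, and vector fields have the parity of gradients of even functions. We need the following case of Kondrat'ev's theory [9].

**Lemma 3.1.** *Let $\gamma<\delta\le3/2$, and consider $-\operatorname{div}(\mu\nabla v)=\operatorname{div}F$ for the wedge.*

*(a) If $R^{-\delta}F\in L^2(\mathbb R^2)$, there is a solution $w=\mathcal GF$ with*

$$\|R^{-\delta}\nabla w\|_{L^2}+\|R^{-\delta-1}w\|_{L^2}\le C_*\|R^{-\delta}F\|_{L^2}. \tag{6}$$

*The operator $\mathcal G$ is covariant under dilations and does not depend on $\delta$.*

*(b) A solution $v\in H^1(B_r)$ with $R^{-\delta}F\in L^2(B_r)$ has the form $v=v(0)+NS+w$ in $B_{r/2}$. The constants $v(0)$, $N$ and the left side of (6) over $B_{r/2}$ are bounded by $C_*(\|v\|_{H^1(B_r)}+\|R^{-\delta}F\|_{L^2(B_r)})$.*

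*Proof.* Expand in the even angular eigenfunctions, whose exponents are $\gamma_0=0$, $\gamma_1=\gamma$ and $\gamma_n>3/2$ for $n\ge2$. After a Mellin transform on the line $\operatorname{Re}z=\delta$, the equation is solved by dividing by $\gamma_n^2-z^2$. This factor has no zeros for $\gamma<\operatorname{Re}z\le3/2$, and on the line its modulus is at least $(1+\gamma_n^2+|z|^2)/C_*$. This proves (a).

For (b), extend $F$ by zero. Then $v-\mathcal GF$ is a homogeneous solution of finite energy in $B_r$, and hence a series in the powers $R^{\gamma_n}$. ∎

A bounded right hand side is the divergence of a field of size $O(R)$, so (b) applies to it. An $L^2$ right hand side is the divergence of an $H^1$ field, so (b) applies to it if $\delta<1$. We call $N$ the *intensity* of $v$.

**Lemma 3.2.** *For all large $K$ there is an even profile $\eta_*=\log(1+q_*)$, smooth on $\mathbb T\setminus\{0\}$ and equal to $c|x|$ near 0, such that:*

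- *$\|q_*\|_\infty<3/5$;*
- *$\lambda_1,\lambda_2,\lambda_3$ differ by less than 1 from $\frac54\pi^2$, $2\pi^2$, $\frac{13}4\pi^2$;*
- *$u_1,u_2$ are even, and for a suitable choice of signs their intensities satisfy $N_2>\frac43N_1>0$.*

*Proof.* *Step 1: infinite contrast.* In Cartesian coordinates $(z_1,z_2)$, the rectangle $(-1,1)\times(-\frac12,\frac12)$ has the three numbers above as its first Dirichlet eigenvalues. Its second eigenfunction divided by the first is $2\sin(\pi z_1/2)$.

Modify the profile of the rectangle by at most $\tau$, and only within distance $\tau$ of $0$ and of the four corner angles. We do this so that the new profile $\eta_\infty$ is even, smooth off 0, and equal to $|x|\cot\omega_\infty$ near 0. Let $E$ be the resulting domain, with Dirichlet eigenpairs $(\Lambda_i,v_i)$.

As $\tau\to0$, the first three eigenpairs converge to those of the rectangle, because $E$ lies between its dilates by $e^{\pm\tau}$. By odd reflection, the convergence holds in $C^1$ near $\overline E\cap\partial B$, where $B$ is the Cartesian disc of radius $1/10$ about $(1,0)$. Fix $\tau$ so small that $v_2\ge\frac32v_1$ on this half circle. We have

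$$(-\Delta-\Lambda_2)(v_2-\tfrac32v_1)=\tfrac32(\Lambda_2-\Lambda_1)v_1\ge0,$$

and the first Dirichlet eigenvalue of $B$ exceeds $\Lambda_2$. By the maximum principle, $v_2\ge\frac32v_1>0$ in $E\cap B$.

*Step 2: finite contrast.* Put $\eta_*=(c/\cot\omega_\infty)\,\eta_\infty$ and let $K\to\infty$. Test functions in $C_c^\infty(E)$ give $\limsup\lambda_i\le\Lambda_i$. Weak $H^1$-limits of the eigenfunctions vanish outside $E$ and so belong to $H_0^1(E)$. Hence $\lambda_i\to\Lambda_i$ and $u_i\to v_i$ in $L^2$ for $i\le3$. In particular $u_1,u_2$ are even for large $K$.

By lower semicontinuity, the energy of $u_i$ in the outer phase tends to zero. Poincaré's inequality along rays ending on $\partial\Omega$ then gives $\sqrt\mu\,u_i\to v_i$ in $L^2$. Also $\sqrt\mu\,\Theta\to\Theta_\infty$, the nonnegative first angular Dirichlet mode of $E$ at the tip.

For small $R$ let

$$a_i(R)=\frac{\int\mu u_i\Theta\,d\vartheta}{\int\mu\Theta^2d\vartheta},\qquad b_i(R)=\lambda_i\frac{\int\rho u_i\Theta\,d\vartheta}{\int\mu\Theta^2d\vartheta}.$$

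Then $-(Ra_i')'+\gamma^2a_i/R=Rb_i$. Thus, for small $r$,

$$N_i=\lim_{R\to0}R^{-\gamma}a_i(R)=r^{-\gamma}a_i(r)+\frac1{2\gamma}\int_0^r(R^{-\gamma}-R^\gamma r^{-2\gamma})\,b_i(R)R\,dR .$$

After averaging in $r$ we can pass to the limit. So $N_i$ tends to the number $N_i^\infty$ given by the same two expressions for $v_i$ and $\Theta_\infty$. The first expression gives $N_2^\infty\ge\frac32N_1^\infty$, and the second gives $N_1^\infty>0$. ∎

### 3.2 Perturbations which preserve the corner

Let $X^m_t$ be the space of even $\phi\in H^m_{\rm loc}(\mathbb T\setminus\{0\})$ such that $\tau\mapsto e^{-t\tau}\phi(e^\tau)$ belongs to $H^m(-\infty,0)$. Smooth functions vanishing near 0 are dense in it. Its elements satisfy $|\phi^{(n)}|\le C_*\|\phi\|\,|x|^{t-n}$ for $n<m-\frac12$. The embedding $X^{m'}_{t'}\subset X^m_t$ is compact if $m'>m$ and $t'>t$.

For a number $\nu\in(0,1/4)$, to be fixed in Lemma 3.4, we put

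$$X=X^4_{1+\nu},\qquad Y=X^{4-2s}_{1+\nu-2s}.$$

Let $\zeta(x)$ be an even cut-off function with small support, equal to 1 near 0.

For small $\phi\in X$ let $q_\phi=q_*+\phi$, with profile $\eta_\phi$. We transform with

$$\Phi_\phi(x,y)=\big(x,\ y+\varpi(x,y)(\eta_\phi-\eta_*)(x)\big).$$

Here $\varpi$ is supported in the band $\operatorname{supp}\chi$, smooth away from the tip, and homogeneous of degree zero near it. Apart from the tip, it equals 1 near the graph of $\eta_*$ and 0 near the axis $x=0$.

For $i=1,2$ let $U_i=u_i\circ\Phi_\phi$. Using the tangential and normal derivatives on the interface, we define the *Hadamard density*

$$g_i(x)=(K-1)\big(|\partial_{\rm tan} u_i|^2+K^{-1}|\mu\partial_nu_i|^2\big)(x,\eta_\phi(x)).$$

For $S$ on the exact wedge, this expression equals $\kappa|x|^{1-2s}$ with a constant $\kappa$. We have $\kappa(\sin\omega)^{1-2s}\to\gamma^2$ as $K\to\infty$, so $\kappa\ge1/(Cc)$.

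**Lemma 3.3.** *There are analytic functions $N_i(\phi)$ near $0\in X$, extending the intensities of Lemma 3.2, such that*

$$|\nabla(U_i-N_iS)|\le C_*R^{\gamma+\nu-1}$$

*near the tip. The functions $U_i$ are bounded, and so are their gradients on the rest of the band. These bounds are uniform in $\phi$. The map*

$$\phi\mapsto g_i-\kappa N_i^2\zeta|x|^{1-2s}\in X^{5/2}_{1+\nu-2s}$$

*is analytic, and its value at $\phi=0$ belongs to $W^{1,1}(\mathbb T)$.*

*Proof.* The coefficients $A,J$ are holomorphic in small complex $\phi$. So is the simple eigenpair $(\lambda_i,U_i)\in\mathbb C\times H_0^1(\Omega)$, by the implicit function theorem.

Let $\delta=\gamma+\nu<1$, and let $\mathcal W\subset H_0^1(\Omega)$ be the Banach space of functions which decompose as in Lemma 3.1(b). We have

$$\|A-I\|_{L^\infty}+\|R^{-\delta}(A-I)\nabla S\|_{L^2(B_r)}\le C_*\|\phi\|_X .$$

Therefore the map $v\mapsto\operatorname{div}(\mu(A-I)\nabla v)$, followed by the unperturbed solution operator, has small norm on both $H_0^1$ and $\mathcal W$. A Neumann series shows that $U_i$ is holomorphic with values in $\mathcal W$. This defines $N_i$.

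The remainder $w=U_i-U_i(0)-N_iS$ solves

$$-\operatorname{div}(\mu A\nabla w)=N_i\operatorname{div}(\mu(A-I)\nabla S)+\lambda_iJ\rho U_i .$$

On rescaled dyadic annuli the interface is straight and $A-I$ is small in $H^3$. The piecewise $H^4$-estimates for transmission problems, summed over the annuli, bound $R^{-\delta}w$ in piecewise $H^4$ with respect to $(\log R,\vartheta)$. The unweighted estimates apply away from the tip. This gives the pointwise bounds. Since the estimates are uniform for complex $\phi$, Cauchy's formula gives holomorphy in these norms too.

On the graph of $\eta_*$ we have

$$g_i=(K-1)\,\frac{\big((1,\eta_*')\cdot\nabla U_i\big)^2+K^{-1}\big((-\eta_*',1)\cdot\mu A\nabla U_i\big)^2}{1+\eta_\phi'^2}. \tag{7}$$

The trace theorem and the algebra property of $H^{5/2}$ give the assertion on $g_i$. For $\phi=0$ we may take $\delta=3/2$, and the remainder of $g_i$ then lies in $X^{5/2}_{\gamma-1/2}\subset W^{1,1}$. ∎

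### 3.3 The optimality condition

On the real line and for $2s-1<\operatorname{Re}z<2s$, one has the classical formula

$$|D|^{2s}|x|^z=m(z)|x|^{z-2s},\qquad m(z)=4^s\,\frac{\Gamma(\frac{1+z}2)\,\Gamma(s-\frac z2)}{\Gamma(-\frac z2)\,\Gamma(\frac{1+z}2-s)} .$$

On vertical lines $|m(z)|\sim|z|^{2s}$ at infinity, and $0<-m(1)\le C(1-s)$. On functions of small support, the periodic operator differs from the one on the line by a smoothing operator. Thus $|D|^{2s}:X\to Y$ is bounded. We define

$$\alpha(\phi)=\frac{\kappa(N_2^2-N_1^2)}{c\,|m(1)|},\qquad g=\frac{g_2-g_1}{1+q_\phi},\qquad f(\phi)=\alpha(\phi)|D|^{2s}q_\phi+g .$$

By Lemma 3.2 and (5), for small $\phi$ we have $\alpha>0$ and

$$\kappa N_i^2\le C\alpha,\qquad N_i^2\le C\alpha c. \tag{8}$$

The choice of $\alpha$ cancels the terms $|x|^{1-2s}$ in $f$. Since $q_\phi-c\zeta|x|\in X$, the map $f$ is analytic from a neighborhood of $0\in X$ into $Y$. Since $q_*-c\zeta|x|\in H^3(\mathbb T)$, we also have $f(0)\in W^{1,1}$.

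The optimality condition for $q_\phi$ reads $f(\phi)+\beta q_\phi=(\alpha|D|^{2s}+\beta)q_0$. Our aim is to make its left side a trigonometric polynomial.

**Lemma 3.4.** *There is $\nu\in(0,1/4)$ for which $f'(0):X\to Y$ has a right inverse modulo compact operators.*

*Proof.* Call an operator *negligible* if it maps boundedly into $X^{5/2}_t$ for some $t>1+\nu-2s$. Since $4-2s<5/2$, such an operator is compact into $Y$.

Let a dot denote the derivative at 0 in the direction $\phi$. Near the tip,

$$-\operatorname{div}(\mu\nabla\dot U_i)=N_i\operatorname{div}(\mu\dot A\nabla S)+\operatorname{div}\big(\mu\dot A\nabla(U_i-N_iS)\big)+(\text{bounded terms}).$$

Lemma 3.1 applies to the last two terms with an exponent larger than $\gamma+\nu$. The same is true of the error made by replacing $\dot\eta=e^{-\eta_*}\phi$ with $\zeta\phi$. So, up to terms with a larger exponent,

$$\dot U_i-\dot U_i(0)-\dot N_iS=N_i\,\mathcal G(\mu\dot A\nabla S).$$

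On the right, $\dot A$ is formed on the infinite wedge from $\zeta\phi$ and the homogeneous extension of $\varpi$. We insert this into the derivative of (7) and use the dyadic estimates of Lemma 3.3. Modulo negligible and finite rank operators, this gives

$$f'(0)=\alpha|D|^{2s}+\zeta\mathcal B\zeta,$$

where $\mathcal B$ is the resulting linearization of $g_2-g_1$ on the infinite wedge.

The operator $|x|^{2s}\mathcal B$ commutes with dilations. It is bounded from the half-line version of $X^4_{1+\nu}$ to that of $X^{5/2}_{1+\nu}$, consistently for all $\nu\in(0,1/4)$. By the Paley–Wiener theorem it is a Mellin multiplier $b(z)$, holomorphic in $1<\operatorname{Re}z<5/4$ and of size $O(|z|^{3/2})$ on vertical lines.

As $2s>3/2$, the function $\alpha m+b$ grows like $|z|^{2s}$ on these lines. In particular its zeros are isolated. Choose $\nu$ such that there is no zero with $\operatorname{Re}z=1+\nu$. Then $\mathcal M=\alpha|D|^{2s}+\mathcal B$ is an isomorphism between the half-line versions of $X$ and $Y$.

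Take cut-off functions $\zeta,\zeta_1,\zeta_2,\zeta_3$ at 0, each equal to 1 near the support of the next. The required operator is

$$\zeta_1\mathcal M^{-1}\zeta_2+(1-\zeta_3)(\alpha|D|^{2s}+1)^{-1}(1-\zeta_2).$$

Indeed, away from 0 the remainders are commutators or operators of lower order. Near 0 they are smoothing terms, or consist of $|D|^{2s}$ or $\mathcal B$ applied to functions which vanish near 0. All of them are negligible. ∎

**Lemma 3.5.** *For every $\beta>0$ there is a sequence $\phi_n\to0$ in $X$ such that each $f(\phi_n)+\beta q_{\phi_n}$ is a trigonometric polynomial and $f(\phi_n)\to f(0)$ in $W^{1,1}$.*

*Proof.* Let $\mathcal F(\phi)=f(\phi)+\beta q_\phi$. The embedding $X\subset Y$ is compact, so by Lemma 3.4 the range of $\mathcal F'(0)$ is closed and has finite codimension.

Since $1+\nu-2s<0$, the even trigonometric polynomials belong to $Y$, and they are dense in it. We can therefore choose a finite dimensional space $\mathcal P$ of them which complements this range. The map $(\phi,P)\mapsto\mathcal F(\phi)+P$ on $X\times\mathcal P$ has a surjective derivative at $(0,0)$, and hence is open there.

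There are even trigonometric polynomials $P_n\to\mathcal F(0)$ in both $Y$ and $W^{1,1}$. To obtain them, subtract the value at $x=0$, cut off near 0, mollify, truncate the Fourier series, and add the constant back.

Openness gives $(\phi_n,P_n')\to(0,0)$ with $\mathcal F(\phi_n)=P_n-P_n'$. Finally $f(\phi_n)=P_n-P_n'-\beta q_{\phi_n}\to f(0)$ in $W^{1,1}$. ∎

## 4 Stability estimates at the corner

In this section $q=q_\phi$, $\eta=\eta_\phi$ and $\alpha=\alpha(\phi)$, with $\phi$ in a small ball of $X$, and $i\in\{1,2\}$. All constants $C_*$ and all smallness conditions are uniform in $\phi$. The parameter $\beta$ does not appear before the final proof.

By Lemma 3.3 and (8), there is $r_0>0$ such that

$$|\operatorname{sgn}(x)\eta'-c|+|x\eta''|\le1,\qquad g_i+|xg_i'|\le C\alpha|x|^{1-2s}\qquad\text{for }0<|x|\le r_0, \tag{9}$$

$$e_i:=\mu|\nabla u_i|^2+\rho u_i^2\le C\alpha c\,R^{1-2s}\qquad\text{for }R\le r_0. \tag{10}$$

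Elsewhere on the interface and in the band, $g_i$ and $e_i$ are at most $C_*$.

For Lipschitz fields $V$ supported in the band, integration by parts in each phase gives Hadamard's formula

$$\int\mu\big(|\nabla u_i|^2\operatorname{div}V-2\nabla u_i\cdot DV\nabla u_i\big)-\lambda_iu_i^2\operatorname{div}(\rho V)=-\int_{\mathbb T}g_i\,(V_2-\eta'V_1)\,dx, \tag{11}$$

with $V$ evaluated on the interface on the right. As in [3], a circle of radius $R$ about the tip contributes $O(R^{2\gamma-1})$, which tends to zero.

We use some standard inequalities. Let $o_\ell(x)$ be the oscillation of $h$ on $[x-2\ell,x+2\ell]$. Then

$$\int_{\mathbb T}\frac{|h-h(0)|^2}{|x|^{2s}}\,dx\le C[h]_s^2,\qquad \|o_\ell\|_\infty\le C_0\ell^{s-1/2}[h]_s,\qquad \|o_\ell\|_2\le C_0\ell^s[h]_s. \tag{12}$$

The constants are absolute, by interpolation between $s=3/4$ and $s=1$. By Plancherel's theorem and (5),

$$\int_{\mathbb T}\int_{\mathbb R}\frac{|h(x+t)-h(x)|^2}{|t|^{1+2s}}\,dt\,dx=c_s[h]_s^2,\qquad c_s\le\frac C{1-s}\le Cc. \tag{13}$$

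Finally, for every $t>0$,

$$\|h\|_\infty^2+\|h\|_{H^{3/4}}^2\le t[h]_s^2+C_*(t)\|h\|_2^2. \tag{14}$$

### 4.1 Lipschitz perturbations

Near the tip we move the interface horizontally. The deformation then takes place in a cone of opening $O(1/c)$, which carries only a small part of the energy. This is the source of the factor $1/c$ in the next lemma.

**Lemma 4.1.** *Let $M\ge8$, and let $c$ be large depending on $M$. Let $k$ be Lipschitz on $\mathbb T$ with*

$$k(0)=0,\qquad -(1-1/M)\,c\le\operatorname{sgn}(x)k'\le Mc. \tag{15}$$

*If $a,b\in\mathbb R$ and $|a|+|b|+[k]_s$ is sufficiently small, then*

$$\Big|\lambda_i[(\eta+k)(\cdot-a)+b]-\lambda_i[\eta]+\int g_i(k+b)\Big|\le C_M\frac\alpha c[k]_s^2+C_*(a^2+b^2+\|k\|_2^2).$$

*Proof.* By (14), it suffices to prove a bound of the form

$$\mathcal R=C_M\frac\alpha c[k]_s^2+C_*(a^2+b^2+\|k\|_{H^{3/4}}^2).$$

Let $x_0=r_0/(100Mc)$. Let $k_1$ be the continuous function which equals $k$ for $|x|\ge x_0$, vanishes for $|x|\le x_0/2$, and is affine in between. Then $\|k_1\|_{H^{3/4}}\le C_*\|k\|_{H^{3/4}}$, and $|k_1'|\le C_*\|k\|_\infty\le1$ on $[-x_0,x_0]$. Put $k_0=k-k_1$ and $\eta_1=\eta+k_0$. For a function $\xi$ of one variable we write $\xi_t(y)=\frac1t\int_y^{y+t}\xi$.

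*Step 1: the horizontal map.* We describe the construction for $x>0$; the other side is treated in the same way. On $(0,r_0]$ we have $c/(2M)\le\eta_1'\le2Mc$. Let $\psi,\psi_1$ be the inverses of $\eta,\eta_1$ there, and let $\xi=\psi_1-\psi$. Then

$$\frac1{4M}\le\frac{\psi_1}\psi\le4M,\qquad|\xi'|\le\frac{C_M}c,\qquad \xi=0\ \text{ for }y\ge y_0:=\eta(x_0).$$

Let $T$ be the piecewise affine function with nodes $0,1,8M$ such that $T(0)=0$, $T(1)=1$ and $T=0$ on $[8M,\infty)$. For $0<y<y_0$ put

$$W(x,y)=T\big(x/\psi(y)\big)\,\xi_t(y),\qquad t=|x-\psi(y)|,$$

and let $W=0$ for other $y$. On the support of $W$ we have $t\le8M\psi$, so $|\xi_t-\xi|\le C_M\psi/c$. Therefore

$$1+\partial_xW=1+T'\xi/\psi+O(C_M/c)\ge1/(8M),\qquad|\nabla W|\le C_M .$$

So $\Phi_1=(x+W,y)$ is bi-Lipschitz with constant $C_M$. It maps the graph of $\eta$ onto that of $\eta_1$.

More precisely,

$$|\nabla W|\le C_M\Big(\frac{|\xi(y)|}{\psi(y)}+\frac{|\xi(y+t)-\xi(y)|}t+\frac{|\xi_t(y)-\xi(y)|}t\Big).$$

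Hardy's inequality in $t$ gives

$$\int|\nabla W|^2dx\le C_M\Big(\frac{\xi(y)^2}{\psi(y)}+\int_0^{8M\psi(y)}\frac{|\xi(y+t)-\xi(y)|^2}{t^2}\,dt\Big).$$

Substitute $y=\eta_1(x)$ and $y+t=\eta_1(x')$. For large $c$ we have $x<x'<2x$. Since $\xi(y)=x-\psi(\eta(x)+k_0(x))$, (9) implies

$$|\xi(y)|\le\frac2c|k_0(x)|,\qquad|\xi(y+t)-\xi(y)|\le\frac{C_M}c\Big(|k_0(x')-k_0(x)|+|k_0(x)|\frac{x'-x}x\Big).$$

On the support of $W$ we have $e_i\le C\alpha c\,y^{1-2s}$ by (10). Using $c^{2-2s}\le2$, we obtain

$$\int|\nabla W|^2e_i\le C_M\frac\alpha c\int_0^{x_0}\frac{k_0^2}{x^{2s}}\,dx+C_M\frac\alpha{c^2}\int_0^{x_0}\!\!\int_x^{2x}x^{1-2s}\frac{|k_0(x')-k_0(x)|^2}{(x'-x)^2}\,dx'dx. \tag{16}$$

Insert $k_0=k-k_1$. Since $x^{1-2s}\le(x'-x)^{1-2s}$, (12) and (13) bound the contribution of $k$ by $C_M\alpha c^{-1}[k]_s^2$. Since $k_1$ vanishes near 0, its contribution is at most $C_*\|k\|_{H^{3/4}}^2$. So the right side of (16) is bounded by $\mathcal R$. The same computation without the weight gives $\int|\nabla W|^2\le C_*\|k\|_{H^{3/4}}^2$.

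*Step 2: the remaining maps.* Let

$$Z(x,y)=\chi(y)\,(k_1)_t(x),\qquad t=\tau|y-\eta_1(x)| .$$

For a small $\tau>0$, independent of $k$, we have $|\partial_yZ|\le1/2$, $|\nabla Z|\le C_*$, and $Z=0$ for $|x|\le x_0/4$. As in Step 1, $\int|\nabla Z|^2\le C_*\|k\|^2_{H^{3/4}}$. The map $\Phi_2=(x,y+Z)$ takes the graph of $\eta_1$ to that of $\eta+k$.

Put $\Phi_3=\mathrm{Id}+\chi(y)(a,b)$ and $\Phi=\Phi_3\circ\Phi_2\circ\Phi_1=\mathrm{Id}+V$. This map produces the perturbed inclusion, and $\|V\|_{L^\infty}^2\le C_*(a^2+b^2+\|k\|_\infty^2)$.

On a fixed disc about the tip we have $D\Phi=D\Phi_1$, with distortion $C_M$, and (16) applies. Outside this disc, the distortion and $e_i$ are at most $C_*$, and the unweighted bounds apply. Thus the quantity $\mathcal D$ of Lemma 2.4 is bounded by $\mathcal R$. So is the error made by linearizing $A$ and $J$ in $V$.

Lemmas 2.5 and 3.2 give the spectral hypotheses of Lemma 2.4. By (11), the change of the eigenvalue therefore equals

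$$-\int g_i(V_2-\eta'V_1)\,dx+O(\mathcal R).$$

*Step 3: the linear term.* On the interface, $V=(W+a,\ k_1(x+W)+b)$. By symmetry, $\int g_i\eta'=0$. Where $W\ne0$, both $x$ and $x+W$ lie in $[-x_0,x_0]$, so $|k_1(x+W)-k_1(x)|\le C_*\|k\|_\infty^2$. It remains to compare

$$-\int_0^{x_0}g_i\eta'W\,dx=\int_0^{y_0}g_i(\psi(y))(\psi-\psi_1)(y)\,dy\qquad\text{with}\qquad\int_0^{x_0}g_ik_0\,dx .$$

These are the integrals of $g_i(\psi(y))$ and of $g_i(x)$ over the signed region between the graphs of $\eta$ and $\eta_1$. In this region $|\psi(y)-x|\le2|k_0(x)|/c$ and $\psi(y)\ge x/(4M)$. By (9), the difference is at most $C_M\alpha c^{-1}\int k_0^2x^{-2s}dx$, which was estimated in Step 1. ∎

### 4.2 Rough perturbations

We now squeeze a general perturbation between two Lipschitz ones. The sign condition in the next lemma says that the lowest point of the perturbed notch has been moved to the origin.

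**Lemma 4.2.** *Let $\varepsilon\in(0,1)$, and let $s$ be close to 1 depending on $\varepsilon$. Let $h\in H^s(\mathbb T)$ satisfy $h(0)=0$ and $\eta+h\ge0$ for $|x|\le r_0/2$. If $|a|+|b|+[h]_s$ is sufficiently small, then*

$$\Big|\lambda_i[(\eta+h)(\cdot-a)+b]-\lambda_i[\eta]+\int g_i(h+b)\Big|\le C\varepsilon\alpha[h]_s^2+C_*(a^2+b^2+\|h\|_2^2).$$

*Proof.* Let $M=8\varepsilon^{-2}$ and $H=[h]_s$. We may assume $H>0$ and, by (5), $c\ge M$. Define $\ell$ by

$$c^2\ell^{3-2s}=C_0^2H^2 .$$

By (12), the function $o=o_\ell$ satisfies

$$\|o\|_\infty\le c\ell,\qquad\|o\|_2\le c\ell^{3/2},\qquad\text{and}\qquad|h(x)|\le c\ell\,(|x|/\ell)^{s-1/2}.$$

We claim that

$$-\varepsilon c\ell-(1-1/M)c|x|\ \le\ h(x)\ \le\ \varepsilon c\ell+Mc|x|. \tag{17}$$

The upper bound follows from $t^{s-1/2}\le\varepsilon+Mt$ for $t\geq0$. For $|x|\ge4\ell$, the lower bound follows from $|h|\le c|x|/2$. For $|x|\le4\ell$, it follows from $h\ge-\eta\ge-(c+1)|x|$.

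Let $\bar h^+(x)$ be the mean over $x'\in[x-\ell,x+\ell]$ of $\max_{[x'-\ell,x'+\ell]}h$. Define $\bar h^-$ in the same way with the minimum. Then

$$0\le\pm(\bar h^\pm-h)\le o,\qquad|(\bar h^\pm)'|\le o/(2\ell)\le c/2 .$$

Put

$$h^+=\min\{\bar h^+,\ \varepsilon c\ell+Mc|x|\},\qquad h^-=\max\{\bar h^-,\ -\varepsilon c\ell-(1-1/M)c|x|\}.$$

By (17) we still have $0\le\pm(h^\pm-h)\le o$. The functions $h^\pm-h^\pm(0)$ satisfy (15).

Since $|\bar h^\pm|\le c\ell+c|x|/2$, we have $h^\pm=\bar h^\pm$ for $|x|\ge4\ell$. Hence $\|(h^\pm)'\|_2\le C_Mc\ell^{1/2}$. Splitting the Fourier series at the frequency $1/\ell$ gives

$$[h^\pm]_s^2\le2H^2+2\ell^{-2s}\|o\|_2^2+\ell^{2-2s}\|(h^\pm)'\|_2^2\le C_MH^2 .$$

By monotonicity, the eigenvalue for $h$ lies between those for $h^+$ and $h^-$. Apply Lemma 4.1 with $k=h^\pm-h^\pm(0)$ and with $b+h^\pm(0)$ in place of $b$. The quantity to be estimated is then at most

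$$C_M\frac\alpha cH^2+C_*(a^2+b^2+\|h\|_2^2+\ell^2)+\int g_i(h^+-h^-).$$

In the last integral we use the barriers in (17) for $|x|\le\ell$, and the Cauchy–Schwarz inequality for $|x|\ge\ell$. By (9) and (5),

$$\begin{aligned}\int g_i(h^+-h^-)&\le C\alpha\int_0^\ell x^{1-2s}(\varepsilon c\ell+Mcx)\,dx+(C\alpha\ell^{3/2-2s}+C_*)\|o\|_2\\&\le C\alpha c\,\ell^{3-2s}\Big(\frac\varepsilon{1-s}+M\Big)+C_*\ell^{3/2}\\&\le C\alpha\Big(\varepsilon+\frac Mc\Big)H^2+C_*\ell^{3/2}.\end{aligned}$$

Take $s$ so close to 1 that $(C_M+M)/c\le\varepsilon$. Since $3-2s<3/2$, we have $C_*(\ell^{3/2}+\ell^2)\le\varepsilon\alpha H^2$ for small $H$. ∎

### 4.3 Minimality of the corner

**Lemma 4.3.** *There is $s_0<1$ such that the following holds for $s\in(s_0,1)$. Let $\phi$ be small, and suppose that $f=f(\phi)$ satisfies $\|f\|_{W^{1,1}}\le\|f(0)\|_{W^{1,1}}+1$. Then the functional*

$$F(p)=\lambda_1(p)-\lambda_2(p)+\frac\alpha2[p]_s^2-\int fp$$

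*satisfies $F(p)\ge F(q)-C_*\|p-q\|_2^2$ for all $p\in Q^{\rm ad}$.*

*Proof.* *Step 1: nearby controls.* Let $\|p-q\|_{H^s}$ be small. Let $a$ be a minimum point of $p$ on $[-r_0,r_0]$, and put $w=p(\cdot+a)-q$. By (9), both $a$ and $\|w\|_{H^s}$ tend to zero with $\|p-q\|_{H^s}$. Define $h$ and the constant $b$ by

$$h+b=\log\Big(1+\frac w{1+q}\Big),\qquad h(0)=0 .$$

The profile of $p$ is $(\eta+h)(\cdot-a)+b$. The choice of $a$ gives the sign condition of Lemma 4.2.

The logarithm above is 4-Lipschitz in $w$ and $C_*|w|$-Lipschitz in $x$. So (13) gives $[h]_s\le4[w]_s+C_*\|w\|_2$. With $G=\lambda_1-\lambda_2$, Lemma 4.2 yields

$$G(p)-G(q)\ge\int gw-C\varepsilon\alpha[w]_s^2-C_*(a^2+\|w\|_\infty^2).$$

By rotation invariance, $[p]_s=[q+w]_s$. The function $a\mapsto\int f(\cdot+a)q$ is even, and its second derivative is bounded by $\|f'\|_1\|q'\|_\infty$. Hence

$$\Big|\int fp-\int f(q+w)\Big|\le C_*(a^2+|a|\,\|w\|_\infty).$$

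The terms linear in $w$ cancel, because $f=\alpha|D|^{2s}q+g$. We fix an absolute $\varepsilon$ with $C\varepsilon\le1/8$, which determines $s_0$. Using (14) and $\|w\|_2\le\|p-q\|_2+C_*|a|$, we arrive at

$$F(p)-F(q)\ge\frac\alpha4[w]_s^2-C_*(a^2+\|p-q\|_2^2). \tag{18}$$

It remains to estimate $a$. Let $2|a|\le r\le r_0/3$ and $x\in[r,2r]$. Since $q$ is even and $q'\ge1$ on $(0,r_0]$,

$$2|a|\le|q(a+x)-q(a-x)|\le|w(x)-w(-x)|+|(p-q)(a+x)|+|(p-q)(a-x)| .$$

Averaging over $x$ gives $a^2\le Cr^{2s-1}[w]_s^2+Cr^{-1}\|p-q\|_2^2$. Fix $r$ so small that the first term is absorbed in (18). This proves the assertion in an $H^s$-neighborhood of $q$ whose radius does not depend on $\phi$.

*Step 2: all other controls.* Here $\|p-q\|_{H^s}\ge1/C_*$. By Lemma 2.5 and $\|g\|_1\le C_*$,

$$\begin{aligned}F(p)-F(q)&=G(p)-G(q)-\int g(p-q)+\frac\alpha2[p-q]_s^2\\&\ge\frac\alpha2[p-q]_s^2-C_*\|p-q\|_\infty\|p-q\|_{H^s}.\end{aligned}$$

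Young's inequality and (14) finish the proof. ∎

*Proof of Theorem 2.1.* Fix $s\in(s_0,1)$ and a sufficiently large $K=1/d$. Let $C_*$ be the constant of Lemma 4.3. Choose $\beta\ge2C_*+2$ so large that

$$\|(\alpha|D|^{2s}+\beta)^{-1}g\|_\infty\le\|g\|_1\sum_{n\in\mathbb Z}\frac1{\alpha|n|^{2s}+\beta}\le\frac1{10}$$

for all small $\phi$. Then take $\phi=\phi_n$ from Lemma 3.5 with $n$ large, and put $\bar q=q_\phi$, $\alpha=\alpha(\phi)$ and

$$q_0=(\alpha|D|^{2s}+\beta)^{-1}(f+\beta\bar q)=\bar q+(\alpha|D|^{2s}+\beta)^{-1}g .$$

The first expression shows that $q_0$ is a trigonometric polynomial. The second shows that $q_0\in Q^{\rm ad}$.

Expanding the squares in (1), we find that $j(p)-F(p)-\frac\beta2\|p-\bar q\|_2^2$ does not depend on $p$. Lemma 4.3 therefore gives

$$j(p)\ge j(\bar q)+\|p-\bar q\|_2^2\qquad\text{for all }p\in Q^{\rm ad}.$$

So $\bar q$ is the unique solution of (1). Near 0 it equals $e^{c|x|}-1+\phi$ with $\phi\in X$, and hence $\bar q'(0\pm)=\pm c$. The remaining assertions follow from (5) and Lemmas 3.2 and 3.3. ∎
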